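# Harmonic Measure and the Minimax Rate for Learning Risk-sensitive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the infinite horizon risk-sensitive cost $\ln\lambda$ of a Markov chain can be learned from $n$ steps of one trajectory, with no restriction on the size of the state space and no basis functions supplied. The chain is stationary and geometrically mixing. The exponentiated $t$-step cost has $L_2$ norm $O(\sigma^t)$. Apart from $\lambda$ and a bounded number of smaller eigenvalues, the spectrum that appears in the exponential moments lies near a known compact set $E\subset\{|z|<\lambda\}$. Under these conditions the local minimax error exponent is $\omega/2$, where $\omega$ is the harmonic measure of the circle $|z|=\sigma$, seen from $\lambda$, in $\{|z|<\sigma\}\setminus E$. When $E$ is a symmetric interval, the lower bound holds already for finite reversible chains. For positive square integrable kernels, which allow unbounded costs, the error is at most $n^{-1/2}\exp((\chi+o(1))\ln n/\ln\ln n)$ with an explicit constant $\chi$. If the cost is bounded, the transition density is bounded above and below, and $\chi>0$, this constant is locally minimax once a nuisance coordinate is added to the state.

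*Key words:* learning algorithm; risk-sensitive cost; minimax rate; harmonic measure

*MSC2000 Subject Classification:* Primary: 93E35; Secondary: 62M05, 30C85

## 1. Introduction.

The risk-sensitive cost of a Markov chain is the logarithm of a Perron–Frobenius eigenvalue $\lambda$. Unlike the average cost, it is not a time average along a typical trajectory, and this makes it hard to learn when the state space is large. Basu, Bhattacharyya and Borkar (2006) [1] gave a convergent scheme based on nonnegative orthogonal basis functions. Its limit is the eigenvalue of a projected operator, which in general differs from $\lambda$. They asked for better error bounds, a way to choose the basis, and a treatment of unbounded costs.

Karmakar and Bhatnagar (2016) [10] improved the error bounds, and Guin, Borkar and Bhatnagar (2025) [8] used the scheme as a critic. Christensen (2017) [2] obtained the rate $n^{-1/2}$ for compact operators with a growing basis, provided the basis approximates the eigenfunctions fast enough. Other methods estimate a finite transition matrix, as in Duffy and Meyn (2011) [5], or wait for returns to a fixed state, as in Moharrami et al. (2022) [12].

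Behind these works lies a more basic question. How well can the true cost be learned when states do not repeat and no good basis is known? We answer it for stationary, geometrically mixing chains with a spectral gap. Let $\sigma$ bound the growth rate of the $L_2$ norm of the exponentiated cost, and let $E$ be a known set that contains the spectrum apart from isolated eigenvalues. Section 2 gives the precise class, which is defined through the exponential moments. We show that the best achievable error is
$$n^{-\omega/2},\qquad \omega=\Pr\big(\text{planar Brownian motion from }\lambda\text{ reaches }|z|=\sigma\text{ before }E\big),$$
up to an arbitrarily small change in the exponent. This has three consequences.

- Isolated eigenvalues do not affect the exponent, even when they are unknown.
- Reversibility helps. For a small gap, the exponent is of the order of the square root of the gap, whereas in general it is of the order of the gap.
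- The exponent is $1/2$ exactly when $E$ has logarithmic capacity zero. This includes compact operators.

For positive Hilbert–Schmidt kernels we also bound the second order term, and show that its constant is sharp near chains with bounded costs and two-sided density bounds.

Several ingredients come from other subjects. Extracting an eigenvalue from moments is the method of Prony and Lanczos; Wagman (2024) [16] applies it to noisy transfer matrix data. Dann et al. (2021) [3] extrapolate rewards by autoregression in finite rank decision processes, and their lower bound hides latent states behind random names, as ours does. Comparing a fitted filter with an unknown ideal one by composing the two is a device of Goldenshluger and Nemirovski (1997) [7]. The closest statistical result is that of Hu and Wager (2023) [9], whose minimax exponent for additive off-policy evaluation corresponds to the case in which $E$ is a disc. Duality between estimators and two-point lower bounds is due to Donoho and Liu (1991) [4], and was combined with complex analysis by Polyanskiy and Wu (2019) [13]. The role of harmonic measure in analytic continuation is classical; see Ransford (1995) [14].

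Section 2 sets up the problem and Section 3 gives examples. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 proves the matching lower bound. Section 7 treats Hilbert–Schmidt kernels, and Section 8 lists open issues. Two standard arguments are in the Appendix.

## 2. Preliminaries.

Let $\{X_t\}$ be a stationary Markov chain on a standard Borel space $S$, with kernel $P$ and stationary law $\pi$. Let $c:S\times S\to\mathbb R$ be a measurable running cost. Set
$$S_t=\sum_{k=0}^{t-1}c(X_k,X_{k+1}),\qquad Qf(x)=\int e^{c(x,y)}f(y)P(x,dy),\qquad m_t=\mathbb E\,e^{S_t}=\pi(Q^t1).$$
The quantity to be learned from $X_0,\dots,X_n$ is
$$\Lambda=\ln\lambda=\lim_{t\to\infty}t^{-1}\ln m_t .$$

Fix $0<\rho<\lambda_0<\sigma$ and a compact set $E\subset\{|z|\le\rho\}$. We assume that $E$ contains $0$, is symmetric about the real axis, and has connected complement. Let $E_\delta$ be its closed $\delta$-neighbourhood, where always $0<3\delta<\min(\lambda_0-\rho,\sigma-\lambda_0)$. We write $\|\zeta\|$ for the total variation of a measure.

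For $K\ge2$, let $\mathcal C(\delta,K)$ be the class of chains and costs satisfying the following for all $t\ge0$.

**(A1)** $\beta(t):=\mathbb E\|P^t(X_0,\cdot)-\pi\|\le Ke^{-t/K}$.

**(A2)** $\|e^{S_t}\|_{L_2}\le K\sigma^t$.

**(A3)** $m_t=a\lambda^t+e_t$, where $|\lambda-\lambda_0|\le\delta$, $a\ge1/K$ and $|e_t|\le K((1-1/K)\lambda)^t$. Moreover,
$$\sum_i d_i\,e_{t+i}=\int_{E_\delta}z^t\,\zeta(dz)\tag{1}$$
for a complex measure $\zeta$ with $\|\zeta\|\le K$ and a monic real polynomial $d(z)=\sum d_iz^i$ of degree at most $K$ whose zeros lie in $|z|\le(1-1/K)\lambda$.

The zeros of $d$ are the exceptional eigenvalues, and the learner does not know them. The usual spectral hypothesis implies (A3).

**Lemma 2.1** *Let $Q$ be bounded on a Banach space of functions that contains $1$ and on which $\pi$ is continuous. Suppose its spectrum outside $E$ consists of isolated eigenvalues of finite algebraic multiplicity. Suppose $\lambda_0$ is simple and strictly dominant, and its spectral projection $\Pi$ satisfies $\pi(\Pi1)>0$. Then for every $\delta$, (A3) holds for some $K$.*

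*Proof.* Choose a cycle $\gamma$ in $E_\delta\setminus E$ that surrounds $E$ once and avoids the spectrum. Finitely many eigenvalues lie outside $\gamma$. Let $d$ vanish, with their multiplicities, at those other than $\lambda_0$ and at their conjugates. The holomorphic functional calculus gives (A3), with $a=\pi(\Pi1)$ and $\zeta(dz)=(2\pi i)^{-1}d(z)\,\pi((z-Q)^{-1}1)\,dz$ on $\gamma$. □

For a class $\mathcal C$, the *minimax error* $R_n(\mathcal C)$ is the infimum of those $r$ for which some estimator satisfies $\Pr(|\hat\Lambda-\Lambda|\le r)\ge3/4$ throughout $\mathcal C$. The estimator sees $X_0,\dots,X_n$ and knows $S$, $c$ and $\mathcal C$.

We use the *two-point principle*. Consider two mixtures of members of $\mathcal C$ with common $S$ and $c$, on which $\Lambda$ takes the constant values $\Lambda_0$ and $\Lambda_1$. If the total variation distance between the two laws of the data tends to zero, then eventually $R_n(\mathcal C)\ge|\Lambda_0-\Lambda_1|/2$. Otherwise an estimator would give a test with both error probabilities at most $1/4$.

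Let $\omega\in(0,1]$ be the harmonic measure of the circle $|z|=\sigma$ at $\lambda_0$ in the domain $\{|z|<\sigma\}\setminus E$. For a polynomial $h$, let $\|h\|_E$ and $\|h\|_\sigma$ be its maximum modulus on $E$ and on $|z|\le\sigma$. Let $\|h\|_1$ be the sum of the moduli of its coefficients. All we need about $\omega$ is the two-constants theorem and its sharpness, proved in the Appendix.

**Lemma 2.2** *(i) Every polynomial satisfies $|h(\lambda_0)|\le\|h\|_E^{1-\omega}\|h\|_\sigma^{\omega}$, with $0^0=1$.*

*(ii) For $0<\omega'<\omega$ there is a real polynomial $h$ with $\|h\|_\sigma=1$ and $|h(\lambda_0)|>\|h\|_E^{1-\omega'}$.*

## 3. Examples.

*A spectral gap alone.* If $E=\{|z|\le\rho\}$, then $\omega=\ln(\lambda_0/\rho)/\ln(\sigma/\rho)$.

*Reversible chains.* If $P$ is reversible and $c=c(y)$ is bounded, then $Q$ is self-adjoint on $L_2(e^c\pi)$. The natural choice is $E=[-\rho,\rho]$, for which
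$$\omega=\frac{I(\lambda_0)}{I(\sigma)},\qquad I(z)=\int_\rho^z\frac{dx}{\sqrt{(x^2-\rho^2)(\sigma^4-\rho^2x^2)}} .$$
Indeed, the differential is imaginary along the slit and along the circle. Hence $\operatorname{Re}I$ is single valued, harmonic, and constant on each of them. As $\lambda_0\downarrow\rho$, this $\omega$ is of order $\sqrt{\lambda_0-\rho}$.

*Discrete spectrum.* We have $\omega=1$ if and only if $E$ has capacity zero [14, Chapter 4]. If some power of $Q$ is compact, one can take $E=\{0\}$. Kontoyiannis and Meyn (2005) [11] give drift conditions for discrete spectrum.

For $\rho=0.9$, $\lambda_0=1$ and $\sigma=2$, these three cases give $\omega\approx0.13$, $0.32$ and $1$. Accuracy $\epsilon$ then costs roughly $\epsilon^{-15}$, $\epsilon^{-6.3}$ and $\epsilon^{-2}$ samples.

*A portfolio.* Let economic factors follow a stable autoregression in $\mathbb R^d$ with nondegenerate Gaussian noise. Let the log returns $R_i(X_t,X_{t+1})$ of finitely many assets be measurable and of at most linear growth. For any measurable rule $u(x)$ with values in the simplex and any risk aversion $\theta>0$, put
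$$c(x,y)=-\frac\theta2\ln\sum_iu_i(x)e^{R_i(x,y)} .$$
The risk-sensitized growth rate of wealth is $-2\Lambda/\theta$.

The transition density $p$ relative to $\pi$ lies in $L_s(\pi\otimes\pi)$ whenever $(s-1)\varrho<1$, where $\varrho<1$ is the largest canonical correlation of $X_0$ and $X_1$. In particular this holds for some $s>2$. Since $e^c$ has all moments, Hölder's inequality gives $p(1+e^{2c})\in L_2(\pi\otimes\pi)$. Theorem 7.1 therefore yields the rate $n^{-1/2+o(1)}$ in every dimension, with an unbounded cost and no smoothness of $u$.

## 4. The algorithm.

The data enter only through the running averages
$$\hat m_t=\frac1{n-t+1}\sum_{k=0}^{n-t}e^{S_{k+t}-S_k}.$$
For large $n$, set
$$J=\Big\lceil\big(1+(\ln\ln n)^{-1/2}\big)\frac{\ln n}{\ln\ln n}\Big\rceil,\qquad M=\lceil J/\ln J\rceil,\qquad \Gamma=e^{J/\sqrt{\ln J}} .$$
Thus $M=o(J)$ and $\Gamma=e^{o(J)}=n^{o(1)}$, while $C^M=o(\Gamma)$ for every constant $C$. The algorithm also uses a real polynomial $g=\sum g_kz^k$ of degree $O(\ln n)$, the *prefilter*, which is specified in the theorems.

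1. Compute the pilot estimate $\ell=\hat m_{J+1}/\hat m_J$.
2. Form $y_t=\ell^{-t}\sum_kg_k\hat m_{t+k}$ for $0\le t<2M$.
3. Over real polynomials $q$ of degree at most $M$, solve the linear program
$$\text{minimize }\ \max_{0\le i<M}\Big|\sum_jq_jy_{i+j}\Big|\quad\text{subject to}\quad q'(1)=1,\quad\|q\|_1\le\Gamma.\tag{2}$$
4. Let $z^*$ be a positive zero of $q$ nearest to $1$, or $z^*=1$ if there is none. Output $\hat\Lambda_n=\ln(\ell z^*)$.

The prefilter suppresses the spectrum near $E$. The linear program removes the unknown exceptional eigenvalues.

**Remark 4.1** Take the basis functions $\phi^j=Q^jg(Q)1$ and the test measures $\pi Q^i$. The analogues of the matrices $B$ and $A$ of [1] then have entries $\pi(Q^i\phi^j)$ and $\pi(Q^{i+1}\phi^j)$. These are filtered moments, so they can be estimated although the $\phi^j$ are unknown. A solution of $Ar=\lambda'Br$ gives a polynomial $(z-\lambda')\sum r_jz^j$ that annihilates these moments. Program (2) is a stabilized form of this eigenproblem.

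## 5. Convergence analysis.

The first lemma is proved in the Appendix.

**Lemma 5.1** *Under (A1), for $n\ge n_0(K)$, with probability at least $1-(\ln n)^{-2}$,*
$$|\hat m_t-m_t|\le n^{-1/2}(\ln n)^5\|e^{S_t}\|_{L_2}\quad\text{for all }t\le(\ln n)^2.\tag{3}$$

The next lemma is deterministic. It says that (2) does nearly as well as any short filter chosen with knowledge of the chain.

**Lemma 5.2** *Let $M\ge2$, $\Gamma\ge12$, $w=\lambda/\ell$ and $r=1/(4M^2\Gamma)$. Suppose $|w-1|\le r/2$. Let $F$ be a real polynomial of degree less than $M$ with $F(1)=1$ and $\|F\|_1\le\Gamma/12$. Suppose that for some real $A\ne0$ and some $\eta\le r/(16\Gamma)$,*
$$\Big|\sum_iF_i\,\lambda^{-t-i}\sum_kg_k\hat m_{t+i+k}-A\Big|\le\eta|A|,\qquad0\le t\le M.\tag{4}$$
*Then $|\hat\Lambda_n-\ln\lambda|\le16\Gamma\eta$.*

*Proof.* Let $Y$ be the linear functional on polynomials with $Y(z^t)=y_t/A$. Program (2) minimizes $\max_{i<M}|Y(z^iq)|$.

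On $I=[1-r,1+r]$ we have $\frac12\le z^k\le2$ for $|k|\le2M$. So any $q$ of degree at most $M$ with $\|q\|_1\le\Gamma$ has $|q''|\le2M^2\Gamma$ on $I$, and hence
$$|q'(z)-q'(1)|\le\tfrac12,\qquad z\in I.\tag{5}$$
Put $\tilde F(z)=F(z/w)$. Then $\tilde F(w)=1$ and $\|\tilde F\|_1\le\Gamma/6$, and (4) reads
$$Y(z^t\tilde F)=w^t(1+\theta_t),\qquad|\theta_t|\le\eta,\quad0\le t\le M .$$

The polynomial $q_0=(z-w)\tilde F$ has $\|q_0\|_1\le\Gamma/2$ and $q_0'(w)=1$. By (5), $q_0'(1)\ge\frac12$, so $q_0/q_0'(1)$ is feasible. Also $|Y(z^iq_0)|=w^{i+1}|\theta_{i+1}-\theta_i|\le4\eta$. The minimizer $q$ therefore satisfies $|Y(z^iq)|\le8\eta$ for $i<M$.

We now evaluate $Y(\tilde Fq)$ in two ways. Expanding $\tilde F$ gives $|Y(\tilde Fq)|\le2\Gamma\eta$. Expanding $q$ gives $|Y(\tilde Fq)-q(w)|\le2\Gamma\eta$. Thus $|q(w)|\le4\Gamma\eta$.

By (5), $q'\ge\frac12$ on $I$. Since $8\Gamma\eta\le r/2$, the polynomial $q$ has exactly one zero in $I$, and it lies within $8\Gamma\eta$ of $w$. This zero is $z^*$, and $|\ln(z^*/w)|\le16\Gamma\eta$. □

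**Theorem 5.1** *For every $\epsilon>0$ there are $\delta>0$ and prefilters, depending only on $\epsilon,E,\sigma,\lambda_0$ and $n$, with the following property. For every $K$ and all sufficiently large $n$, every member of $\mathcal C(\delta,K)$ satisfies*
$$\Pr\big(|\hat\Lambda_n-\Lambda|>n^{-\omega/2+\epsilon}\big)\le(\ln n)^{-2}.$$

*Proof.* We may assume $\epsilon<\omega$. Take $h$ from Lemma 2.2(ii) with $\omega'=\omega-\epsilon$. By continuity there are $\alpha\in(0,1)$ and $\delta>0$ such that $|h|\le\alpha$ on $E_\delta$ and $|h(\lambda)|\ge\alpha^{1-\omega'}$ for $|\lambda-\lambda_0|\le\delta$. Let $g=h^j$ with $j=\lceil\ln n/(2\ln(1/\alpha))\rceil$. Then
$$\|g\|_\sigma=1,\qquad\|g\|_{E_\delta}\le n^{-1/2},\qquad|g(\lambda)|\ge\alpha\,n^{-(1-\omega')/2}.\tag{6}$$

Work on the event (3). All estimates below are uniform over the class. For $t=J,J+1$, (A2) and (A3) give
$$|\hat m_t/(a\lambda^t)-1|\le K^2e^{-J/K}+n^{-1/2+o(1)} .$$
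Since $r=e^{-o(J)}$, the pilot condition of Lemma 5.2 holds for large $n$.

Take $F(z)=d(\lambda z)/d(\lambda)$, so that $\|F\|_1\le(2K)^K$, and take $A=ag(\lambda)$. If $\hat m$ is replaced by $m$, then by (1) the expression inside the modulus in (4) equals
$$d(\lambda)^{-1}\int(z/\lambda)^tg(z)\,\zeta(dz)=O(n^{-1/2}).$$
Cauchy's estimate gives $|g_k|\sigma^k\le1$. Restoring $\hat m$ therefore changes the expression by at most
$$\|F\|_1(\sigma/\lambda)^{2M}(\deg g+1)\,Kn^{-1/2}(\ln n)^5=n^{-1/2+o(1)} .$$
By (6), condition (4) holds with $\eta=n^{-\omega'/2+o(1)}$. Lemma 5.2 completes the proof. □

The failure probabilities are summable along $n=2^k$. If the estimate is refreshed at these times, its error is almost surely $O(n^{-\omega/2+\epsilon})$.

## 6. The lower bound.

Adding a constant to $c$ multiplies $\lambda_0$, $\sigma$ and $E$ by a common factor and leaves $\omega$ unchanged. The chains built below satisfy (A3) with $d=1$, and this is preserved when $\delta$ is rescaled too. We may therefore assume in this section that
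$$\sigma^2=\lambda_0<1 .$$

The first step turns Lemma 2.2(i) into a measure on $E$ whose moments are very small but whose effect at $\lambda_0$ is not. Put $f(x)=1/((\lambda_0-x)(1-x))$.

**Lemma 6.1** *For each $N\ge1$ there is a finitely supported complex measure $\nu$ on $E$, with $\nu(\{\bar x\})=\overline{\nu(\{x\})}$, such that*
$$\|\nu\|\le1,\qquad\Big|\int x^k\,d\nu\Big|\le\frac{2\sigma^k}N\quad(k\ge0),\qquad\int f\,d\nu\ge\frac{N^{-\omega}}{10}.$$

*Proof.* On $C(E)$ define the seminorm
$$[v]=\inf_h\big(\|v-h\|_E+N^{-1}\|h\|_\sigma\big),$$
the infimum being over polynomials. Since $0\in E$ and $f(0)>1$, we have $[f]\ge1/N$.

Given $h$, let $H=1-(\lambda_0-x)(1-x)h$. Then $H(\lambda_0)=1$, $\|H\|_E\le4\|f-h\|_E$ and $\|H\|_\sigma\le1+4\|h\|_\sigma$. Lemma 2.2(i) gives
$$N^{-\omega}\le\max\big(\|H\|_E,\ \|H\|_\sigma/N\big).$$
Taking the infimum over $h$ yields $N^{-\omega}\le N^{-1}+4[f]\le5[f]$.

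By the Hahn–Banach theorem there is a linear functional dominated by $[\,\cdot\,]$ whose value at $f$ is $[f]$. Since $[v]\le\|v\|_E$, it is a measure of total variation at most one. Since $[x^k]\le\sigma^k/N$, its $k$-th moment is at most $\sigma^k/N$.

Move its mass to a finite net in $E$ of mesh $s$. The $k$-th moment changes by at most $k\rho^{k-1}s\le C\sigma^ks$, and the integral of $f$ by $O(s)$. Take $s$ small, and average the result with its conjugate reflection. □

Fix $\epsilon\in(0,1)$ and take $N=n^{1/(2(1-\epsilon))}$. The $k$-th moment of $\nu$ is also at most $\rho^k$. Interpolating the two bounds gives
$$\Big|\int x^kd\nu\Big|\le2n^{-1/2}\tau^k,\qquad\tau=\sigma^{1-\epsilon}\rho^\epsilon<\sigma.\tag{7}$$
Fix $b$ with $\max(\rho,\tau^2)<b<\lambda_0$. Let $\nu_0$ be any finitely supported, conjugation symmetric measure on $E$ with $\|\nu_0\|\to0$ as $n\to\infty$, for instance zero. Put $\nu_1=\nu_0-\nu/\ln n$. For $i=0,1$ define
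$$p_i(k)=(1-b)b^{k-1}+\int x^{k-2}d\nu_i\quad(k\ge2),\qquad p_i(1)=1-\sum_{k\ge2}p_i(k).$$
Because $\rho<b$,
$$p_i(k)=(1+o(1))(1-b)b^{k-1}\quad\text{uniformly in }k\ge1.\tag{8}$$
So $p_i$ is a probability law for large $n$. Consider the stationary renewal process with gap law $p_i$. Charge the cost $\ln\theta$ at each renewal, and zero at other times.

**Lemma 6.2** *There is a choice of $\theta=\theta_n$, common to $i=0,1$ and converging to a point of $(0,1)$, for which the following hold for each fixed $\delta$ and large $n$.*

*(i) $m_t=a_i(\lambda^{(i)})^t+\int_{E_\delta}z^td\zeta_i$, with $a_i\to1$, $\lambda^{(i)}\to\lambda_0$ and $\|\zeta_i\|\to0$.*

*(ii) $\lambda^{(0)}=\lambda_0$ and $\lambda_0-\lambda^{(1)}\ge c_0N^{-\omega}/\ln n$, where $c_0>0$ does not depend on $n$.*

*(iii) The two laws of the initial age and the renewal times up to $n$ are at total variation distance $o(1)$.*

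*Proof.* Let $\mu_i$ be the mean gap and $\Phi_i(z)=\sum_kp_i(k)z^{-k}$. Summing geometric series gives
$$1-\Phi_i(z)=\frac{z-1}{z-b}\,(1+\alpha_i(z)),\qquad\alpha_i(z)=\frac{z-b}z\int\frac{\nu_i(dx)}{(z-x)(1-x)} .$$
In particular $\mu_i=(1+\alpha_i(1))/(1-b)$.

Let $T_1<T_2<\cdots$ be the renewal times after $0$. Then
$$e^{S_t}=1-(1-\theta)\sum_{k\ge1}\theta^{k-1}1\{T_k\le t\},\qquad\mathbb E z^{-T_1}=\frac{1-\Phi_i(z)}{\mu_i(z-1)} .$$
Hence, for large $|z|$,
$$G_i(z):=\sum_tm_tz^{-t-1}=\frac1{z-1}\Big(1-\frac{(1-\theta)(1+\alpha_i(z))}{\mu_iD_i(z)}\Big),$$
where
$$D_i(z)=(z-b)(1-\theta\Phi_i(z))=z-b-\theta(1-b)+\theta(z-1)\alpha_i(z).$$
The singularity of $G_i$ at $1$ is removable, by the formula for $\mu_i$.

Choose $\theta$ so that $D_0(\lambda_0)=0$. Then $\theta\to(\lambda_0-b)/(1-b)$, and $D_i(z)-(z-\lambda_0)\to0$ uniformly outside any neighbourhood of $E$. By Rouché's theorem, $D_i$ has there exactly one zero $\lambda^{(i)}$. It is simple and real, and tends to $\lambda_0$. Also $G_i\to1/(z-\lambda_0)$ locally uniformly off $E\cup\{\lambda_0\}$.

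Take a fixed cycle in $E_\delta\setminus E$ that surrounds $E$ once. The residue theorem gives (i), with $\zeta_i(dz)=(2\pi\sqrt{-1})^{-1}(G_i(z)-1/(z-\lambda_0))\,dz$ on this cycle.

Next,
$$D_1(\lambda_0)=\frac{\theta(1-\lambda_0)(\lambda_0-b)}{\lambda_0\ln n}\int f\,d\nu ,$$
and $D_1'\to1$ near $\lambda_0$. With Lemma 6.1 this gives (ii).

Finally, (7), (8) and $\tau^2<b$ give
$$\sum_k\frac{(p_1(k)-p_0(k))^2}{p_0(k)}=O\Big(\frac1{n\ln^2n}\Big).$$
So the two laws of $n$ independent gaps are at distance $o(1)$. By (8), the same is true of the gap that covers time $0$ together with the position of $0$ in it. These variables determine the data in (iii). □

**Lemma 6.3** *If $E=[-\rho,\rho]$, then $\nu_0$ can be chosen so that, for $i=0,1$, the renewals are the visits to a state $0$ of a finite reversible chain. The two chains have the same states. For large $n$, each satisfies $P^2(x,0)\ge(1-\lambda_0)^2/4$ for all $x$, and all eigenvalues of its $Q$ other than $\lambda^{(i)}$ lie in $E_\delta$.*

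*Proof.* Here $\nu$ is real. Let $\bar\nu$ be the sum of $|\nu|$ and its image under $x\mapsto-x$, and set $\nu_0=(\bar\nu+2\bar\nu|_{(0,\rho]})/\ln n$. Then both $\nu_i$ are nonnegative, and $\nu_i(\{x\})\ge\nu_i(\{-x\})$ for $x>0$.

Define a symmetric nonnegative matrix $W$ with the following states and entries, all other entries being zero.

- The state $0$ has $W(0,0)=p_i(1)$.
- A state $*$ has $W(*,*)=b$ and $W(0,*)=\sqrt{b(1-b)}$.
- Each atom $x>0$ of $\bar\nu$ gives two states $x_\pm$, with $W(x_+,x_-)=x$ and $W(0,x_\pm)=\big(\sqrt{\nu_i(\{x\})}\pm\sqrt{\nu_i(\{-x\})}\big)/\sqrt2$.
- An atom of $\bar\nu$ at the origin gives one state $o$, with $W(0,o)=\sqrt{\nu_i(\{0\})}$.

Let $W'$ be the restriction of $W$ to the nonzero states, and let $u=W(0,\cdot)$ on these states. Then $u^TW'^{\,k-2}u=p_i(k)$ for $k\ge2$. The positive vector $v$ given by $v(0)=1$ and $v=(I-W')^{-1}u$ elsewhere satisfies $Wv=v$. Thus $P(x,y)=W(x,y)v(y)/v(x)$ is a reversible transition matrix, and its return time to $0$ has law $p_i$.

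From a nonzero state, the probability of avoiding $0$ for two steps is at most $b^2$. Since $P(0,0)\to1-b$, the bound on $P^2$ follows.

The matrix $Q$ is similar to $W$ with row and column $0$ multiplied by $\sqrt\theta$. The entries that join $0$ to the states $x_\pm$ and $o$ form a symmetric matrix of norm at most $\|\nu_i\|^{1/2}=o(1)$. Without them, the eigenvalues are points of $E$ and those of the block on $\{0,*\}$, which tend to $0$ and $\lambda_0$. Weyl's inequality gives the last claim. □

**Theorem 6.1** *There is $K_0=K_0(\rho,\lambda_0,\sigma)$ such that for every $\delta$, every $K\ge K_0$ and every $\epsilon'>0$,*
$$R_n(\mathcal C(\delta,K))\ge n^{-\omega/2-\epsilon'}\quad\text{for all large }n.$$
*If $E=[-\rho,\rho]$, the same holds for the subclass of finite reversible chains with $c=c(y)$ for which all eigenvalues of $Q$ other than $\lambda$ lie in $E_\delta$.*

*Proof.* Take $\nu_0=0$. Let $X_t$ be the time since the last renewal, and let $c(x,y)=1\{y=0\}\ln\theta$. By (8), this chain jumps to $0$ from every state with probability at least $(1-\lambda_0)/2$, which gives (A1). Lemma 6.2(i) gives (A3). Since $c\le0$ and $\lambda^{(i)}\le\lambda_0$,
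$$\mathbb Ee^{2S_t}\le m_t\le2\lambda_0^t=2\sigma^{2t},$$
which is (A2). The two-point principle and Lemma 6.2 bound $R_n$ below by a constant multiple of $n^{-\omega/(2(1-\epsilon))}/\ln n$. Choose $\epsilon$ small.

For the second claim use the chains of Lemma 6.3, whose states must first be disguised. Replace each nonzero state by $n^3$ copies, one of which is selected uniformly at each visit. This preserves reversibility and the bound on $P^2$, and adds only zero eigenvalues. Then name all the copies by a uniformly random permutation.

With probability $1-O(1/n)$ no copy is visited twice. Given this event and the underlying path, the observed names form a uniformly random sequence of distinct names. So, up to $O(1/n)$ in total variation, the data are the same randomization of the renewal times under both hypotheses. The two-point principle applies to these two mixtures. □

Theorems 5.1 and 6.1 together give the main result.

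**Corollary 6.1** *For every $\epsilon>0$, all sufficiently small $\delta$ and every $K\ge K_0$,*
$$n^{-\omega/2-\epsilon}\le R_n(\mathcal C(\delta,K))\le n^{-\omega/2+\epsilon}\quad\text{for all large }n.$$

## 7. The Hilbert–Schmidt case.

When $\omega=1$, the question becomes the size of the factor $n^{o(1)}$. We assume:

**(H)** $P(x,dy)=p(x,y)\pi(dy)$ with $p>0$, and $p(1+e^{2c})\in L_2(\pi\otimes\pi)$.

Then $P$, $Q$ and the operator $Q_2$ with kernel $pe^{2c}$ are Hilbert–Schmidt on $L_2(\pi)$. By Jentzsch's theorem [15, Theorems V.5.2 and V.6.6], a compact integral operator with positive kernel has an algebraically simple, strictly dominant eigenvalue, with positive left and right eigenfunctions.

In this section $\sigma^2$ denotes the dominant eigenvalue of $Q_2$. Writing $\Lambda(c)$ to show the dependence on the cost, set
$$\chi=\ln(\sigma/\lambda)=\tfrac12\Lambda(2c)-\Lambda(c)\ge0 .$$
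Condition (A2) holds with this $\sigma$. Condition (A1) holds because $\beta(t)$ is at most the Hilbert–Schmidt norm of $P^t-1\otimes\pi$ for $t\ge1$. Let $R$ be $Q/\lambda$ minus its dominant spectral projection. Its spectral radius is less than one, and
$$m_t=\lambda^t\big(a+\langle1,R^t1\rangle\big),\qquad t\ge1,\quad a>0.\tag{9}$$

We use two facts about a Hilbert–Schmidt operator $R$ with norm $\|R\|_{HS}\le H$ and eigenvalues $\mu_j$ [6, Section XI.6]. The first is $\sum|\mu_j|^2\le H^2$. The second is Carleman's inequality
$$\Big\|\prod_j(1-z\mu_j)e^{z\mu_j}\,(I-zR)^{-1}\Big\|\le e^{(1+|z|^2H^2)/2},$$
in which the operator on the left extends to an entire function of $z$.

**Lemma 7.1** *Let $R$ be a real operator with $\|R\|_{HS}\le H$ and spectral radius at most $\kappa<1$. Put $C=e^2/(1-\kappa)$. If $M\ge4H^2$, there is a real polynomial $F$ of degree less than $M$ with $F(1)=1$, $\|F\|_1\le C^M$ and*
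$$\|R^tF(R)\|\le C^M(2H/\sqrt M)^t,\qquad t\ge0 .$$

*Proof.* Let $s=\sqrt M/(2H)\ge1$. Call $\mu_j$ large if $|\mu_j|>1/(2s)$. The number $k$ of large eigenvalues is less than $M$. The polynomial $F(z)=\prod_{\rm large}(z-\mu_j)/(1-\mu_j)$ is real and satisfies $\|F\|_1\le C^M$.

Let $|z|\le s$. For large $\mu_j$ we have $|e^{z\mu_j}|\ge e^{-2s^2|\mu_j|^2}$. For the others, $|(1-z\mu_j)e^{z\mu_j}|\ge e^{-s^2|\mu_j|^2}$. Dividing Carleman's inequality by these factors shows that
$$\prod_{\rm large}(1-z\mu_j)\,(I-zR)^{-1}$$
is holomorphic on $|z|\le s$, with norm at most $e^{1/2+5s^2H^2/2}\le e^{2M}$. Its Taylor coefficient of order $t+k$ is $R^t\prod_{\rm large}(R-\mu_j)$. Cauchy's estimate completes the proof. □

**Theorem 7.1** *Under (H), the algorithm with $g(z)=z^J$ satisfies, for large $n$ and with probability at least $1-(\ln n)^{-2}$,*
$$|\hat\Lambda_n-\Lambda|\le n^{-1/2}\exp\Big((\chi+o(1))\frac{\ln n}{\ln\ln n}\Big).\tag{10}$$
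*This version of the algorithm needs no information about the chain.*

*Proof.* On the event (3), the pilot condition holds as in Theorem 5.1. Use $F$ from Lemma 7.1 and $A=a\lambda^J$. By (9), condition (4) holds with
$$\eta=e^{O(M)}\Big((2H/\sqrt M)^J+n^{-1/2}(\ln n)^5e^{\chi J}\Big).$$
Put $l=\ln\ln n$. For large $n$ we have $\ln M\ge l-2\ln l$, and so $J\ln M\ge(1+\frac12l^{-1/2})\ln n$. Since $J=O(l^{-1}\ln n)$, the first term in $\eta$ is eventually at most $n^{-1/2}$. Hence $\eta\le n^{-1/2}e^{(\chi+o(1))J}$, and Lemma 5.2 gives (10). □

We now show that the constant $\chi$ is sharp. Fix a chain for which $p$, $1/p$ and $c$ are bounded. Let $\mathcal N_n$ be the class of stationary chains on $S\times[0,1]$, with cost $c(x,y)$, whose transition density relative to $\pi\otimes\mathrm{Leb}$ lies between $(1-1/\ln\ln n)\,p(x,y)$ and $(1+1/\ln\ln n)\,p(x,y)$. It contains the original chain with an independent uniform coordinate appended.

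We need a standard fact. Let an operator $T$ have a kernel with values in $[1/G,G]$ relative to a probability measure. Let $\lambda_T$ be its dominant eigenvalue, $V$ its eigenfunction of mean one, and $\psi$ its left eigenmeasure with $\psi(V)=1$. Then $V$ and the density of $\psi$ lie in $[1/C,C]$, and
$$\|\lambda_T^{-t}T^tv-\psi(v)V\|_\infty\le C\kappa^t\|v\|_\infty,\tag{11}$$
where $C$ and $\kappa<1$ depend only on $G$. The two-sided bounds follow from the eigenvalue equations. Inequality (11) is Doeblin's theorem for the Markov density $T(x,y)V(y)/(\lambda_TV(x))\ge G^{-2}V(y)$.

**Theorem 7.2** *If $p$, $1/p$ and $c$ are bounded and $\chi>0$, then*
$$R_n(\mathcal N_n)=n^{-1/2}\exp\Big((\chi+o(1))\frac{\ln n}{\ln\ln n}\Big).$$

*Proof.* By (11), the constants in Theorem 7.1 are uniform over $\mathcal N_n$. The values of $\lambda$ and $\sigma$ vary over $\mathcal N_n$ by factors $1+o(1)$. This gives the upper bound. For the lower bound, let $V$ and $\psi$ belong to the original $Q$.

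*Construction.* Fix $\theta\in(0,1)$ and let $L=\lfloor\theta\ln n/\ln\ln n\rfloor$. Let $\Omega=\{\pm1\}^k$ with $L<2^k\le2L$, under the uniform law. Take $L$ distinct nontrivial characters of $\Omega$ and multiply them by independent random signs. This gives orthonormal, mean zero functions $\varphi_1,\dots,\varphi_L$ with values $\pm1$. By Hoeffding's inequality and a union bound, the signs can be fixed so that
$$B(u,v):=\sum_{i<L}\varphi_i(u)\varphi_{i+1}(v)\quad\text{satisfies}\quad|B|\le3\sqrt{L\ln L}.$$
Set
$$Z(x,y)=e^{c(x,y)}V(y)-\lambda V(x),\qquad s=\frac1{\sqrt L\ln^2L},\qquad\Delta=\frac{n^{-1/2}\sigma^{-L}}L .$$
Define $\alpha>0$ by $\alpha^2s^{L-1}=\Delta$, so that $\alpha=n^{-(1-\theta)/4+o(1)}$. On $S\times\Omega$ consider the transition density
$$p(x,y)\big[1+\alpha\varphi_1(v)+s\,e^{c(x,y)}B(u,v)+\alpha\varphi_L(u)Z(x,y)\big].\tag{12}$$
It integrates to one, because the $\varphi_i$ have mean zero and $\int Z(x,y)P(x,dy)=0$. The bracket is uniformly $1+o(1/\ln\ln n)$.

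Cut $[0,1]$ into $|\Omega|n^3$ equal intervals and assign $n^3$ of them to each label in $\Omega$, uniformly at random. Each assignment turns (12) into a member of $\mathcal N_n$, and all these members have the same eigenvalue $\tilde\lambda$. As in Theorem 6.1, under the mixture the second coordinates are, up to $O(1/n)$ in total variation, independent uniform variables that are independent of the first coordinates.

*The change cannot be detected.* By Doeblin's condition, the stationary law of (12) is within $o(1)$ of $\pi\otimes\text{uniform}$. We may therefore start from the latter.

Let $D_t$ be the likelihood ratio of $(X_0,\dots,X_t)$ with respect to the original chain. It is the product of the brackets in (12), averaged over the labels. Put $\varphi_0=1$. By orthonormality, the surviving terms follow index paths made of steps $0\to0$ and complete circuits $0\to1\to\cdots\to L\to0$. Thus $D_t=1$ for $t\le L$, and for $t>L$,
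$$D_t=D_{t-1}+\Delta\,D_{t-L-1}\,e^{S_{t-1}-S_{t-L}}Z(X_{t-1},X_t).$$
This is a martingale under the original chain, so $\mathbb ED_t^2$ is nondecreasing. Applying (11) to $Q_2$ gives $\mathbb ED_t^2\le(1+C\Delta^2\sigma^{2L})\,\mathbb ED_{t-1}^2$. Hence $\mathbb ED_n^2\le e^{C/L^2}\to1$, and the total variation distance tends to zero.

*The eigenvalue moves.* Let $\tilde V$ be the positive eigenfunction for (12) with cost $c$. Let $f_i(x)$ be the average of $\varphi_i(u)\tilde V(x,u)$ over $u$, normalized by $\psi(f_0)=1$. Let $Q_Z$ have kernel $pe^cZ$. The eigenvalue equation gives
$$\tilde\lambda f_0=Qf_0+\alpha Qf_1,\qquad\tilde\lambda f_i=sQ_2f_{i+1}\ \ (1\le i<L),\qquad\tilde\lambda f_L=\alpha Q_Zf_0 .$$
Apply $\psi$ to the first equation and substitute the others:
$$\tilde\lambda-\lambda=\lambda\,\Delta\,\tilde\lambda^{-L}\,\psi\big(Q_2^{L-1}Q_Zf_0\big).\tag{13}$$

The functions $\tilde V$ are uniformly bounded, and $\tilde\lambda\to\lambda$. For each fixed $t\ge1$, iterating the eigenvalue equation gives $\tilde V=(1+o(1))\lambda^{-t}Q^tf_0$ uniformly. By (11), $f_0\to V$ uniformly.

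Now $Q_ZV(x)$ is the variance of $e^{c(X_0,X_1)}V(X_1)$ given $X_0=x$. If it vanished almost everywhere, we would have $e^{S_t}=\lambda^tV(X_0)/V(X_t)$, and so $\chi=0$. Therefore $\pi(Q_ZV)>0$.

The measure $\psi Q_2^{L-1}$ has total mass of order $\sigma^{2L}$ by (11). Its density relative to $\pi$ is within constant factors of that mass, since the kernel of $Q_2$ is bounded above and below. So (13) gives, for large $n$,
$$\tilde\lambda-\lambda\ge C^{-1}\Delta\,\sigma^{2L}\tilde\lambda^{-L}=n^{-1/2}e^{(\chi+o(1))L}.$$
Apply the two-point principle and let $\theta\uparrow1$. □

## 8. Conclusion.

Under (A1)–(A3), the minimax exponent for learning the risk-sensitive cost from one trajectory is half a harmonic measure. It is attained with $O(\ln n)$ running averages and one small linear program. In terms of the questions raised in [1], filtered Krylov functions form a basis that is optimal in rate, the error bounds do not depend on the number of states, and the cost may be unbounded. The results are asymptotic, and the lower bounds concern the worst case over a class. The following issues remain.

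(i) The loss incurred in Theorem 5.1 when $E$ is unknown.

(ii) The optimal exponent when $e^{S_t}$ has only moments of order less than two.

(iii) The corresponding exponent for learning an optimal policy.

## Appendix A.

**Proof of Lemma 2.2.** Part (i) is the two-constants theorem [14, Theorem 4.3.7], applied to the subharmonic function $\ln|h|$.

For (ii), let $E_k\downarrow E$ be finite unions of closed discs in $|z|<\lambda_0$. Let $D_k$ be the component of $\{|z|<\sigma\}\setminus E_k$ that contains $\lambda_0$. These regular domains increase to $\{|z|<\sigma\}\setminus E$.

Let $u_k$ be the harmonic measure of the circle in $D_k$, extended by zero to the rest of the disc. The $u_k$ increase to the harmonic measure of the circle in the limit domain. Indeed, the difference is bounded, harmonic, and tends to zero at every regular boundary point, so it vanishes by the extended maximum principle. Fix $k$ such that $u=u_k$ has $u(\lambda_0)>\omega'$.

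The function $u$ is continuous and subharmonic in the disc, and equals $1$ on the circle. The Riesz representation gives a finite positive measure $\mu$ on the compact set $\{u=0\}$ with
$$u(z)-1=\int\ln\Big|\frac{\sigma(z-w)}{\sigma^2-\bar wz}\Big|\,\mu(dw).$$
Approximate $\mu$ weakly by sums of atoms of mass $1/j$ on its support. The corresponding finite Blaschke products $B_j$ have $\|B_j\|_\sigma=1$, and $j^{-1}\ln|B_j|\to u-1$ locally uniformly in $D_k$.

For small $\eta>0$, the level set $\{u=\eta\}$ is a compact subset of $D_k$ and contains the boundary of $\{u<\eta\}\supset E$. By the maximum principle, for large $j$,
$$\|B_j\|_E\le e^{j(-1+2\eta)},\qquad|B_j(\lambda_0)|\ge e^{j(u(\lambda_0)-1-\eta)} .$$
If $\eta$ is small enough, then $|B_j(\lambda_0)|>\|B_j\|_E^{1-\omega'}\|B_j\|_\sigma^{\omega'}$. This strict inequality persists for a Taylor polynomial $h_1$ of $B_j$ of high degree. Since $E$ is symmetric, it also holds for the real polynomial $h_1(z)\overline{h_1(\bar z)}$. Normalizing gives $h$. □

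**Proof of Lemma 5.1.** Let $T=\lceil(\ln n)^2\rceil$ and $1\le t\le T$. Group the windows $(X_k,\dots,X_{k+t})$ according to $k$ modulo $2T$. For large $n$ each group has at least $n/(3T)$ windows, and consecutive windows in a group are at least $T$ steps apart.

Replace the starting state of each window in turn by an independent draw from $\pi$. This shows that the joint law of a group is within $n\beta(T)$ of the product law. By Chebyshev's inequality, the average over a group violates (3) with probability at most $3T(\ln n)^{-10}+n\beta(T)$.

The estimate $\hat m_t$ is a convex combination of the group averages. A union bound over the $2T$ groups and the $T$ values of $t$ gives a failure probability of $O((\ln n)^{-4})$. □
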